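# Which Unordered Tree Kernels Are Efficient? A Dichotomy for Minor-Closed Classes of Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the common subtrees of two unordered labeled trees is #P-complete, so efficient kernels restrict the shapes of the subtrees, for example to those with at most two leaves. In this paper, we determine how far such restrictions can be relaxed. First, we prove a dichotomy for every class of shapes closed under topological minors, with the alphabet as part of the input. The kernel is computable in polynomial time if the class omits some complete binary tree and some spider with legs of length two, and it is #P-complete otherwise. The unrestricted kernel is #P-complete even for binary trees with four labels. Next, for inputs of bounded degree and classes that are also closed under subdivision, we determine the optimal exponent of the running time up to a constant factor, assuming the Exponential Time Hypothesis. For subtrees with at most $k$ leaves it is $\Theta(\sqrt k)$. Finally, we show that, for $\sigma\ge2$, the subtrees of Horton–Strahler number at most $\sigma$ distinguish all binary trees with $\ell$ leaves if and only if $\ell<10\cdot4^{\sigma-2}$.

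## 1 Introduction

Parse trees, XML documents and glycans are commonly represented as *rooted labeled trees*. A kernel method classifies such data through an inner product of feature vectors, and a natural choice of features is the number of occurrences of each subtree.

For ordered trees, dynamic programming computes such inner products in polynomial time [3,9]. For *unordered* trees, Kashima, Sakamoto and Koyanagi [10] showed that this approach leads to #P-completeness. Efficient kernels for unordered trees therefore count only some subtrees, such as downward paths [11]. Kuboyama, Hirata and Aoki-Kinoshita [13] introduced the *bifoliate tree kernel*, which counts the subtrees with $q$ nodes and at most two leaves, and applied it successfully to glycans. Their work raises a general design question: which shapes can be admitted while the kernel stays efficient, and what does one gain by admitting them?

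One obstacle is familiar. A node with many children can encode a permanent [18], and Goldberg and Jerrum [6] proved the related problem of counting non-isomorphic subtrees #P-complete. Bounding the degree removes this obstacle. Indeed, if one counts *isomorphisms* between subtrees, in the manner of mapping kernels [16], the usual dynamic program then works.

However, an inner product of frequency vectors counts each pair of isomorphic subtrees once. We show that this creates a second obstacle, namely *symmetry*. A subtree with $m$ interchangeable parts makes a kernel between two trees compare $m$ trees at once. We are not aware of an earlier hardness result for this kernel on trees of bounded degree.

Our contributions are as follows.

1. We prove that these are the only two obstacles, for every class of shapes closed under topological minors and with the alphabet as part of the input (Theorem 2).
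2. For bounded degree and classes also closed under subdivision, we introduce a *symmetry number* $\beta$. The optimal running time is $n^{\Theta(\beta)}$ under the Exponential Time Hypothesis (ETH) (Theorem 3). In particular, extending the bifoliate kernel to $k$ leaves costs $n^{\Theta(\sqrt k)}$, even on binary trees.
3. On binary trees, we determine exactly when the kernels of bounded Horton–Strahler number distinguish all trees with a given number of leaves (Theorem 4).

Several of our tools have precedents. Akutsu and Halldórsson [1] showed that common subtree problems become hard for many input trees. Isolating a hard term of a Möbius expansion by interpolation is a standard method in counting complexity; see Curticapean, Dell and Marx [4]. The conflict between completeness and efficiency was studied for graph kernels by Gärtner, Flach and Wrobel [5]. Reconstruction of trees from subtrees with few *nodes* was studied by Nýdl [14] and by Groenland *et al.* [7], whereas we restrict the branching.

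The rest of the paper proceeds as follows. Section 2 defines the kernels and the symmetry number. Section 3 gives the algorithm, and Section 4 gives the matching lower bounds. Section 5 studies expressive power, and Section 6 concludes.

## 2 Tree Kernels over a Class of Shapes

A *tree* is finite, rooted, unordered and labeled, and a *shape* is a tree without labels. The *degree* of a node is its number of children. A tree is *binary* if all degrees are at most two.

We write $T[v]$ for the *fringe subtree* consisting of $v$ and all its descendants. A *subtree* is any nonempty connected set of nodes, rooted at its top node. Let $sub(P,v)$ be the number of subtrees with top node $v$ that are isomorphic to $P$, and let $sub(P,T)=\sum_{v\in T}sub(P,v)$.

**Definition 1.** A shape $Q$ is a (topological) *minor* of a shape $P$, written $Q\preceq P$, if there is an injection $\varphi$ from the nodes of $Q$ to those of $P$ that maps the children of each node $x$ into the fringe subtrees of distinct children of $\varphi(x)$.

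A *class* is a nonempty set of shapes closed under minors. A class is *topological* if it is also closed under inserting a node of degree one, either in an edge or above the root.

**Definition 2.** For a class $\mathcal C$ and $q\ge1$, let
$$\mathbf K^{\mathcal C}_q(T_1,T_2)=\sum_P sub(P,T_1)\,sub(P,T_2),$$
where $P$ ranges over the isomorphism types of trees with $q$ nodes whose shape is in $\mathcal C$. The problem $\mathrm{Kernel}(\mathcal C)$ is to compute this number from $T_1$, $T_2$ and $q$. We put $n=|T_1|+|T_2|$.

Let $B_h$ be the complete binary shape with $2^h$ leaves. Let $W_t$ be the *spider* whose root has $t$ children, each with one leaf child.

The *Horton–Strahler number* of $P$ is $s(P)=1+\max\{h\mid B_h\preceq P\}$. It is 1 for a single node. Otherwise it is the largest value among the children of the root, plus one if that value occurs at least twice.

**Example 1.** The shapes with at most $k$ leaves form a topological class $\mathcal L_k$, and $\mathcal L_2$ gives the bifoliate tree kernel. The shapes with $s(P)\le\sigma$ form a topological class $\mathcal S_\sigma$. We write $\mathcal C^\Delta$ for the class of shapes in $\mathcal C$ with all degrees at most $\Delta$. On inputs of degree at most $\Delta$, the classes $\mathcal C$ and $\mathcal C^\Delta$ give the same kernel.

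For a node $v$ of a shape $P$, let $orb(v)$ be the size of its orbit under the automorphisms of $P$, and let $lvs(v)$ be the number of leaves of $P[v]$.

**Definition 3.** The *symmetry number* of a class $\mathcal C$ is
$$\beta(\mathcal C)=\sup_{P\in\mathcal C,\ v\in P}\ \min\{orb(v),\,lvs(v)\}.$$

**Proposition 1.** *Let $d,h\ge1$ and $\Delta,\sigma\ge2$.*

1. *If $\mathcal C$ omits $B_h$ and $W_{d+1}$, then every node of a shape in $\mathcal C$ has at most $d$ non-leaf children, and $\beta(\mathcal C)\le d^{h-1}$.*
2. $\sqrt k/2<\beta(\mathcal L_k^\Delta)\le\sqrt k$.
3. $\beta(\mathcal S_\sigma^\Delta)=\Delta^{\sigma-2}$.

*Proof.* For a non-root node $u$, let $e(u)$ count the children of its parent whose fringe subtree is isomorphic to that of $u$. Then $orb(v)$ is the product of $e(u)$ over the non-root nodes $u$ on the path from the root to $v$. Each factor $e(u)\ge2$ makes the Horton–Strahler number at the parent exceed that at $u$.

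For 1, a node with $d+1$ non-leaf children gives the minor $W_{d+1}$. If $v$ is not a leaf, then each factor is at most $d$, and at most $h-1$ factors exceed one. If $v$ is a leaf, then $lvs(v)=1$.

For 2, we have $orb(v)\,lvs(v)\le k$. The lower bound follows from the largest $B_{2h}$ in the class.

For 3, if $lvs(v)\ge2$, then $s(P[v])\ge2$, so at most $\sigma-2$ factors exceed one. For equality, take the complete $\Delta$-ary shape of height $\sigma-2$ and replace each leaf by the same long binary caterpillar. □

## 3 Computing the Kernel

In this section, we fix a class $\mathcal C$ with $\beta=\beta(\mathcal C)<\infty$ in which every node has at most $d$ non-leaf children.

First, we describe $\mathcal C$ by finitely many states. Kruskal's theorem [12] says that $\preceq$ is a well-quasi-order, so there are only finitely many minimal shapes outside $\mathcal C$. Let $\mathcal Q$ consist of their fringe subtrees and of the paths with one and two nodes. The *state* of a tree $P$ is the set $\tau(P)$ of those $Q\in\mathcal Q$ that are minors of its shape. The state tells whether the shape is in $\mathcal C$, and whether it is a single node.

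We have $Q\preceq P$ exactly when either $Q$ is a minor of a child subtree of $P$, or the child subtrees of $Q$ are minors of distinct child subtrees of $P$. Hence $\tau(P)$ is determined by the multiset of the states of the children. In particular, replacing a fringe subtree by one with the same state preserves membership in $\mathcal C$.

Call a pair $(\tau,m)$ *relevant* if some $P\in\mathcal C$ has a node $v$ with $\tau(P[v])=\tau$ and $orb(v)\ge m$.

**Proposition 2.** *Let $(\tau,m)$ be relevant, and let $P'$ be any shape with state $\tau$.*

1. *The root of $P'$ has at most $d$ non-leaf children. If $m>\beta$, then $P'$ has at most $\beta$ leaves.*
2. *If $e$ children of the root of $P'$ have state $\tau'$, then $(\tau',me)$ is relevant.*

*Proof.* Take $P$ and $v$ as in the definition, and replace the fringe subtree at every node in the orbit of $v$ by $P'$. The resulting shape is in $\mathcal C$, and these nodes still lie in one orbit. This proves 1. For 2, first replace the $e$ child subtrees of $P'$ by copies of one of them. Their roots then lie in an orbit of size at least $me$. □

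For a relevant pair $(\tau,m)$ and a list $\mathbf u=(u_1,\dots,u_{2m})$ of input nodes, define the polynomial
$$M_\tau(\mathbf u;z)=\sum_{P:\ \tau(P)=\tau}z^{|P|}\prod_{i=1}^{2m}sub(P,u_i).$$
It is zero unless all $u_i$ have the same label. The kernel is the coefficient of $z^q$ in the sum of $M_\tau(u_1,u_2;z)$ over $u_1\in T_1$, $u_2\in T_2$ and the states $\tau$ of shapes in $\mathcal C$.

Next, we derive a recurrence. Suppose that the root of $P$ has $J(a)$ leaf children with label $a$, and that its other child subtrees have distinct types $P_1,\dots,P_r$ with multiplicities $e_1,\dots,e_r$. If the root labels agree, then
$$sub(P,u_i)=\sum_{C^i_1,\dots,C^i_r}\ \prod_{l=1}^r\prod_{c\in C^i_l}sub(P_l,c)\ \prod_a\binom{n_{a,i}}{J(a)}.\tag{1}$$
Here the $C^i_l$ are disjoint sets of children of $u_i$ with $|C^i_l|=e_l$. The number $n_{a,i}$ counts the remaining children of $u_i$ with label $a$.

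Multiply (1) over $i$. Fix all the sets $C^i_l$, the states $\tau_l=\tau(P_l)$ and the number $j=\sum_aJ(a)$. Summing the binomial factors over $J$ gives
$$\Lambda_j=[y^j]\ \prod_a\ \sum_{t\ge0}y^t\prod_{i=1}^{2m}\binom{n_{a,i}}t .\tag{2}$$
It remains to sum over pairwise distinct $P_1,\dots,P_r$, with weights $z^{e_l|P_l|}$. Möbius inversion on set partitions gives
$$D=\sum_\pi\ \prod_{I\in\pi}(-1)^{|I|-1}(|I|-1)!\ M_{\tau_I}(\mathbf c_I;z^{e_I}).\tag{3}$$
Here $\pi$ ranges over the partitions of $\{1,\dots,r\}$ in which $\tau_l$ has a constant value $\tau_I$ on each block $I$. We put $e_I=\sum_{l\in I}e_l$, and $\mathbf c_I$ lists the $2me_I$ nodes of the sets $C^i_l$ with $l\in I$.

**Algorithm 1.** *Moment*$(\tau,\mathbf u)$, where $\mathbf u$ has length $2m$. Results are memoized.

1. If the labels of the $u_i$ are not all equal, return $0$.
2. If $m>\beta$, list the subtrees with at most $\beta$ leaves and top node $u_i$, for each $i$. Sort them by canonical form, and return $M_\tau(\mathbf u;z)$ from its definition.
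3. Otherwise, consider all $r\ge0$, all positive $e_1,\dots,e_r$ with sum at most $d$, all states $\tau_1,\dots,\tau_r$ of shapes with at least two nodes, and all $0\le j\le n$. Keep those for which a root with $j$ leaf children and $e_l$ children of state $\tau_l$, for each $l$, has state $\tau$.
4. Return the sum of $z^{1+j}\Lambda_jD/r!$ over these choices and over all sets $C^i_l$. Evaluate (3) by recursive calls.

**Theorem 1.** *For the class $\mathcal C$ fixed above, Algorithm 1 solves $\mathrm{Kernel}(\mathcal C)$ in $n^{O(\beta(d+1))}$ time. On inputs of bounded degree, it runs in $O(n^{3\beta+c})$ time, where $c$ is an absolute constant and the hidden factor depends on $\mathcal C$ and the degree bound.*

*Proof.* First, we check correctness. By Proposition 2, all calls concern relevant pairs, and steps 2 and 3 miss no tree with state $\tau$. Equations (1)–(3) count each $P$ once for each of the $r!$ orderings of its types $P_l$. Every recursive call moves to children, so the recursion terminates.

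Next, we bound the time. Only calls with $m\le\beta$ reach step 3, and there are $O(n^{2\beta})$ of them. In each, the sets $C^i_l$ can be chosen in $O(n^{2\beta d})$ ways, or in $O(1)$ ways if the degree is bounded. A subtree with a given top node is determined by its leaves, so step 2 takes $n^{\beta+O(1)}$ time. All polynomials have degree $O(n)$ and coefficients of $O(n)$ bits. The bounds follow. □

## 4 Hardness of the Kernel

### 4.1 Extracting an intersection from orbit sizes

Let $R$ be a *uniform* shape, meaning that all nodes at the same depth have the same degree. Call its $m$ leaves *slots*. The automorphisms of $R$ act on the $m$-tuples $y$ indexed by the slots. Let $o(y)$ be the size of the orbit of $y$.

For subsets $A_1,\dots,A_m$ of a finite set and $[N]=\{1,\dots,N\}$, put
$$Z(N)=\sum_{y\,\in\,(A_1\times[N])\times\cdots\times(A_m\times[N])}o(y).\tag{4}$$

**Example 2.** If $R=B_1$, then $o(y)$ is 1 for equal entries and 2 otherwise. Hence $Z(N)=2|A_1||A_2|N^2-|A_1\cap A_2|N$.

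**Proposition 3.** *$Z(N)$ is a polynomial of degree at most $m$ without constant term. Its linear coefficient is $\kappa_R\,|A_1\cap\cdots\cap A_m|$, where $\kappa_R\neq0$ depends only on $R$. For $R=B_h$, we have $\kappa_R=\prod_{i=1}^h(1-2^{2^i-1})$.*

*Proof.* The number $o(y)$ depends only on which entries of $y$ are equal. By Möbius inversion, there are numbers $\kappa_\rho$, indexed by the partitions $\rho$ of the slots, such that
$$o(y)=\sum_\rho\kappa_\rho\,[\,y\text{ is constant on each block of }\rho\,].$$
Consequently,
$$Z(N)=\sum_\rho\kappa_\rho\,N^{|\rho|}\prod_{I\in\rho}\Big|\bigcap_{i\in I}A_i\Big|.$$
Only the partition with one block contributes to the linear term. Let $\kappa_R$ be its coefficient.

To see that $\kappa_R\ne0$, let $p_j(R)=\sum_O|O|^j$, where $O$ ranges over the orbits on $[N]^m$. The same argument, applied to $o(y)^{j-1}$, shows that $p_j(R)$ is a polynomial in $N$ without constant term. Moreover, $\kappa_R$ is the linear coefficient of $p_2(R)$. For a single node, $p_j=N$.

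Suppose that the root of $R$ has $e$ child subtrees, each isomorphic to $R'$. An orbit for $R$ is a multiset of $e$ orbits for $R'$. If $O$ has multiplicity $a_O$ in this multiset, then the orbit has size $e!\prod_O|O|^{a_O}/a_O!$. Write
$$E_j(z)=\sum_{a\ge0}\frac{z^a}{(a!)^j},\qquad \log E_j(z)=\sum_{r\ge1}\lambda_{j,r}z^r.$$
Then
$$p_j(R)=(e!)^j[z^e]\prod_OE_j(|O|^jz)=(e!)^j[z^e]\exp\Big(\sum_{r\ge1}\lambda_{j,r}\,p_{jr}(R')\,z^r\Big).$$
Products of two or more of the $p_{jr}(R')$ are divisible by $N^2$. Therefore the linear coefficient of $p_j(R)$ is $(e!)^j\lambda_{j,e}$ times that of $p_{je}(R')$.

For $e=2$, this factor is $1-2^{j-1}$, which gives the formula for $B_h$. For general $e$, we use the classical fact that, for $j\ge2$, the function $E_j$ is entire of order $1/j$ and has only negative real zeros (see [17]). Hadamard's factorization gives $E_j(z)=\prod_i(1+z/\zeta_i)$ with $\zeta_i>0$. Thus
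$$\lambda_{j,e}=\frac{(-1)^{e-1}}e\sum_i\zeta_i^{-e}\neq0 .$$
Starting from $j=2$, induction on the height proves $\kappa_R\ne0$. □

### 4.2 Counting cliques with two trees

Let $Q$ be a shape with $k+1$ leaves, where $2\le k\le m$. Let $R[Q]$ be obtained by replacing every slot of $R$ by $Q$. Suppose that all degrees in $R$ and $Q$ are at most $\Delta\ge2$.

**Proposition 4.** *Suppose that $\mathcal C$ contains every shape obtained from $R[Q]$ by inserting nodes of degree one. Then the $k$-cliques of a graph $G=(V,E)$ can be counted with $m$ calls to $\mathrm{Kernel}(\mathcal C)$, on trees of degree at most $\Delta$ with $\Delta+2$ labels. The reduction runs in time polynomial in $|V|$, $|R|$ and $|Q|$. For fixed $R$ and $Q$, the trees have $O(|V|^2\log|V|)$ nodes, and the reduction takes $O(|V|^3)$ time.*

*Proof.* Fix a surjection $\iota$ from the slots onto $[k]$. For each slot $i$, define
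$$A_i=\{x\in V^k\mid x_j\text{ is adjacent to }x_{\iota(i)}\text{ for all }j\ne\iota(i)\}.$$
Then $|\bigcap_iA_i|$ is $k!$ times the number of $k$-cliques. By Proposition 3, it suffices to express $Z(N)$ as a kernel value for $N=1,\dots,m$. We then interpolate and divide by $k!\,\kappa_R$. The number $\kappa_R$ is computed from the recurrence in that proof.

*Gadgets.* The labels are $\#$, $*$ and $0,\dots,\Delta-1$. Let $L=\lceil\log_2\max(|V|,m)\rceil$, and regard $V$ and $[N]$ as sets of binary words of length $L$. For a set $Y$ of such words, we define two gadgets that hang from a given node.

- In $early(Y)$, the node is the root of the prefix tree of $Y$, whose other nodes are labeled $*$. Below the leaf for each word $w\in Y$, there is a path of $L$ nodes whose labels spell $w$.
- In $late(Y)$, the node is followed by a path of $L$ nodes labeled $*$. The last of them is the root of the prefix tree of $Y$, whose other nodes are labeled by their last bits.

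The second gadget does not branch in its first $L$ levels, and the first does not branch in its last $L$ levels. Thus a common subtree of the two, starting at the given nodes, is a path with at most $2L$ further nodes. Each word of $Y$ is spelled by exactly one full path in each gadget.

*The trees.* Label all nodes of $R$ and the root of $Q$ by $*$. Label the other nodes of $Q$ from $0,\dots,\Delta-1$ so that siblings have distinct labels. Number the leaves of $Q$ from $1$ to $k+1$.

To build $T_1$, start with $R$. Make each slot $i$ the root of a prefix tree of $V$ labeled $*$. Make the leaf for $v\in V$ the root of a copy of $Q$. At leaf $j$ of this copy, hang $early(Y)$, where

- $Y=\{v\}$ if $j=\iota(i)$;
- $Y$ is the set of neighbors of $v$ if $j\le k$ and $j\ne\iota(i)$;
- $Y=[N]$ if $j=k+1$.

To build $T_2$, start with $R$. Below each slot, put a path of $L$ nodes labeled $*$, and make its last node the root of a copy of $Q$. Hang $late(V)$ at leaves $1,\dots,k$ of this copy, and $late([N])$ at leaf $k+1$.

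Let $H$ be the total size of the two trees so far. Above each root, add a path of $H$ nodes labeled $\#$.

Let $F$ be the shape obtained from $R[Q]$ by inserting $L$ nodes between each slot and the root of its copy of $Q$, and by extending each leaf by $2L$ nodes. Thus each slot is followed by a path of $L$ nodes, the last of which is the root of $Q$. Set $q=H+|F|$.

*Common subtrees with $q$ nodes.* Such a subtree contains both a node labeled $\#$ and a node with another label. Hence it contains the root of $R$, and any isomorphism matches the two roots of $R$.

In the $L$ levels below the slots, the subtree cannot branch, because $T_2$ does not. In the copies of $Q$, labels force corresponding nodes to be matched. In the gadgets, it cannot branch. Its part below the added path is therefore a subtree of $F$. Since it has $q$ nodes, it consists of the whole added path followed by $F$. This shape is in $\mathcal C$.

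Such a subtree spells, below each slot $i$, a value $y_i\in V^k\times[N]$. In $T_2$, every tuple $y=(y_1,\dots,y_m)$ is spelled by exactly one subtree. In $T_1$, the tuple $y$ is spelled by exactly one subtree if $y_i\in A_i\times[N]$ for all $i$, and by none otherwise. Indeed, coordinate $\iota(i)$ of $y_i$ determines which copy of $Q$ is used.

Two of these subtrees are isomorphic exactly when their tuples lie in the same orbit under the automorphisms of $R$. Hence $\mathbf K_q^{\mathcal C}(T_1,T_2)=Z(N)$. The size and time bounds follow from the construction. □

### 4.3 The classification

Completeness for #P refers to polynomial-time Turing reductions.

**Theorem 2 (Dichotomy).** *Let $\mathcal C$ be any class, and let the alphabet be part of the input.*

1. *If $\mathcal C$ omits some $B_h$ and some $W_t$, then $\mathrm{Kernel}(\mathcal C)$ is solvable in polynomial time.*
2. *If $\mathcal C$ contains every $W_t$, then it is #P-complete.*
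3. *If $\mathcal C$ contains every $B_h$, then it is #P-complete, even for binary trees with four labels.*

*On inputs of degree at most a fixed $\Delta\ge2$, the problem is solvable in polynomial time if $\mathcal C$ omits some $B_h$, and it is #P-complete otherwise.*

*Proof.* The kernel counts pairs of subtrees. Their isomorphism and their states can be checked in polynomial time, so the problem is in #P. Statement 1 follows from Proposition 1 and Theorem 1.

Statement 2 is the standard reduction from the permanent, which is #P-complete for 0–1 matrices [18]. Given a $t\times t$ matrix, let both roots have label $*$ and $t$ children labeled $\#$. In $T_1$, the $i$th child has a leaf labeled $j$ for each nonzero entry $(i,j)$. In $T_2$, the $j$th child has one leaf, labeled $j$. The only subtree of $T_2$ with $2t+1$ nodes is $T_2$ itself, and its shape is $W_t$. Hence $\mathbf K^{\mathcal C}_{2t+1}(T_1,T_2)=sub(T_2,T_1)$, which is the permanent.

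For 3, every binary shape is a subtree of some $B_h$, so it is in $\mathcal C$. Given $k\ge2$, apply Proposition 4 with $R=B_h$, where $k\le2^h<2k$, and with a binary caterpillar $Q$. We can thus count the cliques of every size in polynomial time with calls to the kernel. Applied to the complement graph, this counts independent sets, which is #P-complete [15].

The last assertion follows by applying 1 and 3 to $\mathcal C^\Delta$, which omits $W_{\Delta+1}$. □

For the exponent, we use a standard consequence of ETH [8,2]:

> There is $\delta_0>0$ such that, for each sufficiently large fixed $k$, no algorithm detects $k$-cliques in $O(|V|^{\delta_0k})$ time.

Indeed, ETH excludes $O(2^{\varepsilon p})$ time for 3-coloring graphs with $p$ vertices, for some $\varepsilon>0$. Splitting the vertices into $k$ groups reduces 3-coloring to detecting a $k$-clique among at most $k3^{\lceil p/k\rceil}$ partial colorings.

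**Theorem 3.** *Let $\Delta\ge2$, and let $\mathcal C$ be a topological class with $\beta=\beta(\mathcal C^\Delta)<\infty$. On inputs of degree at most $\Delta$, $\mathrm{Kernel}(\mathcal C)$ is solvable in $O(n^{3\beta+c})$ time.*

*Assuming ETH, there are absolute constants $\delta>0$ and $\beta_0$ such that, if $\beta\ge\beta_0$, it is not solvable in $O(n^{\delta\beta})$ time on these inputs, even with $\Delta+2$ labels.*

*Proof.* The upper bound is Theorem 1. For the lower bound, choose $P\in\mathcal C^\Delta$ and $v\in P$ with $orb(v)\ge\beta$ and $lvs(v)\ge\beta$.

Let $R$ be the union of the paths from the root to the nodes in the orbit of $v$. The automorphisms of $P$ act transitively on each level of $R$, so $R$ is uniform. Let $Q$ be the union of the paths from $v$ to $\beta$ of the leaves below it. Then $R[Q]$ is a subtree of $P$.

Since $\mathcal C$ is topological, Proposition 4 applies with $k=\beta-1$. An algorithm with time $O(n^{\delta\beta})$ would count $k$-cliques in $O(|V|^3+|V|^{3\delta\beta})$ time. For $\delta=\delta_0/4$ and large $\beta$, this contradicts ETH. □

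Proposition 1 now gives the exponents for our two examples.

**Corollary 1.** *Assume ETH and fix a degree bound $\Delta\ge2$ for the inputs. The optimal exponent of the running time is $\Theta(\sqrt k)$ for $\mathrm{Kernel}(\math L_k)$ as $k\to\infty$, and $\Theta(\Delta^{\sigma-2})$ for $\mathrm{Kernel}(\mathcal S_\sigma)$ as $\sigma\to\infty$.*

## 5 Expressive Power on Binary Trees

Every class on the polynomial side of Theorem 2 lies in some $\mathcal S_\sigma$. In this section, we determine which sizes of binary trees these classes can resolve.

Two trees are *$\sigma$-equivalent* if they have the same count $sub(P,\cdot)$ for every $P$ with $s(P)\le\sigma$. Equivalently, they have the same feature vectors for all the kernels $\mathbf K_q^{\mathcal S_\sigma}$. Let $root(P,T)$ count the copies of $P$ that contain the root of $T$, and let $\ell(T)$ be the number of leaves of $T$.

We work with finitely supported integer-valued functions $a$ on the isomorphism types of binary trees. Call $a$ *$\sigma$-null* if $\sum_Ta(T)\,root(P,T)=0$ whenever $s(P)\le\sigma$. Its *weight* is
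$$wt(a)=\sum_T\min(|a(T)|,2)\,\ell(T).$$

**Proposition 5.** *For $\sigma\ge1$, every nonzero $\sigma$-null function has weight at least $5\cdot4^{\sigma-1}$.*

*Proof.* We use induction on $\sigma$. Take a counterexample $a$ for which the greatest height in the support is minimal. By restricting $a$, we may assume that all trees in the support have the same root label. The one-node pattern gives $\sum_Ta(T)=0$.

Let $C$ be the set of types of child subtrees of these roots, and let $x_u(T)$ be the multiplicity of $u\in C$ at the root of $T$. Patterns whose root has one child show that
$$a'(u)=\sum_Ta(T)\,x_u(T)$$
is $\sigma$-null. It has smaller height and $wt(a')\le wt(a)$. By minimality, $a'=0$.

*A matrix.* Give each root exactly two children by adding a dummy type $\emptyset$, with $\ell(\emptyset)=0$. Each tree in the support is then an edge $uv$, possibly a loop, on the types that occur. Define a symmetric matrix by $M_{uv}=a(uv)$ for $u\ne v$ and $M_{uu}=2a(uu)$. Every row is nonzero. Every row sums to zero, since $a'=0$ and $\sum_Ta(T)=0$.

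Put $\mu(u)=\sum_T\min(|a(T)|,2)\,x_u(T)$. Each row has at least two nonzero entries, so $\mu(u)\ge2$. If $u$ has a loop, then its other entries sum to a nonzero even number, so $\mu(u)\ge4$. Also,
$$w:=\sum_u\mu(u)\,\ell(u)\le wt(a).$$

*Claim: the rational row space of $M$ contains a nonzero integer vector $b$ with $wt(b)\le w/4$.*

The weights of the rows sum to at most $w$. This proves the claim if there are at least four types. Otherwise there are two or three types, and we have two cases.

- Suppose that $M$ has rank one. Write $M=\gamma bb^{\mathsf T}$, where $b$ is a primitive integer vector. Its entries are nonzero and sum to zero. The diagonal of $M$ is even, so $\gamma$ is an even integer. Every type has a loop, whence $\mu(u)\ge4$. If $|b_u|\ge2$, then there are three types. The loop at $u$ then contributes 4 to $\mu(u)$, and each of the other two edges contributes 2. Hence $\mu(u)\ge4\min(|b_u|,2)$ for all $u$.
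- Suppose that $M$ has rank two. Then there are three types, and the row space consists of all vectors with sum zero. A symmetric $3\times3$ matrix with zero diagonal and zero row sums is zero, so some type $u$ has a loop. Call the others $v,v'$, with $\ell(v)\le\ell(v')$. Then $w\ge4\ell(u)+4\ell(v)$, and $b=u-v$ works.

This proves the claim. As $b$ has sum zero, its restriction to $C$ is nonzero. In particular, $w\ge4$.

*The case $\sigma=1$.* If the support contains the one-node tree, then $wt(a)\ge w+1\ge5$.

Otherwise, $a'=0$ implies that some tree in the support has root degree two. Together with $\sum_Ta(T)=0$, it also implies that the coefficients of these trees sum to zero. So there are at least two of them. If $wt(a)\le4$, then two such trees form the whole support, with coefficients $1$ and $-1$. But then $a'=0$ makes them isomorphic, a contradiction.

*The case $\sigma\ge2$.* Every integer function on $C$ has weight at most $2\sum_{u\in C}\ell(u)\le wt(a)$. By minimality, none except zero is $\sigma$-null. Hence the functions $root(P',\cdot)$ with $s(P')\le\sigma$ span all rational functions on $C$.

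Let $s(P)\le\sigma-1$ and $s(P')\le\sigma$. A root with child subtrees $P$ and $P'$ has Horton–Strahler number at most $\sigma$. Counting this pattern gives
$$\sum_{u,v\in C}M_{uv}\,root(P,u)\,root(P',v)=0.$$
By the spanning property, every row indexed by $C$ is $(\sigma-1)$-null on $C$. The dummy row, if present, is minus the sum of the others. Thus $b$ is $(\sigma-1)$-null on $C$. By induction, $wt(a)\ge4\,wt(b)\ge5\cdot4^{\sigma-1}$, a contradiction. □

**Theorem 4.** *Let $\sigma\ge2$. Non-isomorphic $\sigma$-equivalent binary trees with $\ell$ leaves exist if and only if $\ell\ge10\cdot4^{\sigma-2}$. This holds over every nonempty alphabet.*

*Proof.* First, let $T$ and $T'$ be such a pair. A copy of $P$ that avoids the root extends uniquely by the parent of its top node. Adding a parent does not change $s(P)$. Hence $root(P,T)=root(P,T')$ whenever $s(P)\le\sigma$. Proposition 5, applied to the function with values $1$ at $T$ and $-1$ at $T'$, gives $2\ell\ge5\cdot4^{\sigma-1}$.

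Next, we construct pairs with a single label, by a doubling argument in the style of Prouhet's construction of equal power sums. Write $(U,U')$ for a root with child subtrees $U$ and $U'$. Let $U_1$ have a leaf and $B_1$ as its child subtrees, and let $U'_1=W_2$. Define
$$U_{\sigma+1}=\big((U_\sigma,U_\sigma),(U'_\sigma,U'_\sigma)\big),\qquad U'_{\sigma+1}=\big((U_\sigma,U'_\sigma),(U_\sigma,U'_\sigma)\big).$$
The two trees in each pair are non-isomorphic. The first pair has 3 and 2 leaves. For $\sigma\ge2$, both trees have $10\cdot4^{\sigma-2}$ leaves.

We show by induction that $U_\sigma$ and $U'_\sigma$ are $\sigma$-equivalent. For $\sigma=1$, both have $1,2,2$ nodes on their three levels, so their path counts agree.

Introduce a variable $X_P$ for each shape, and put $g(U)=1+\sum_Proot(P,U)X_P$. A monomial represents a root whose child subtrees are its factors. Let $\langle\cdot\rangle$ be the linear map that replaces a monomial by the variable of that shape. Then
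$$g((U,U'))=1+\langle g(U)g(U')\rangle.$$
Set $g=g(U_\sigma)$, $g'=g(U'_\sigma)$ and $\eta=g-g'$. By induction and the first paragraph, $\eta$ involves only shapes with $s(P)>\sigma$.

We compare $U_{\sigma+1}$ with $U'_{\sigma+1}$ according to the top node of a subtree. Top nodes at depth at least two contribute equally. At depth one, the difference of the contributions is $g^2+g'^2-2gg'=\eta^2$. At the root, it is
$$(1+\langle g^2\rangle)(1+\langle g'^2\rangle)-(1+\langle gg'\rangle)^2=(1+\langle gg'\rangle)\langle\eta^2\rangle-\langle\eta g\rangle\langle\eta g'\rangle.$$
Every monomial in these differences represents a shape with two disjoint fringe subtrees of Horton–Strahler number greater than $\sigma$. Its own number therefore exceeds $\sigma+1$. This completes the induction.

For larger $\ell$, use $(U_\sigma,Y)$ and $(U'_\sigma,Y)$, where $Y$ is a binary tree with the required number of additional leaves. The difference at the root is $\eta\,g(Y)$, so these trees remain $\sigma$-equivalent. □

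In particular, no class on the polynomial side of Theorem 2 distinguishes all binary trees. The first class $\mathcal S_\sigma$ that distinguishes all binary trees with $\ell$ leaves has $\sigma=\log_4\ell+O(1)$. Under ETH, its kernel has optimal exponent $\Theta(\sqrt\ell)$ on binary inputs.

## 6 Conclusion

We have classified the subtree-frequency kernels for unordered trees over all minor-closed classes of shapes, with the alphabet as part of the input. Such a kernel is computable in polynomial time when both the Horton–Strahler number and the number of non-leaf children are bounded, and it is #P-complete otherwise. For bounded degree and topological classes, the symmetry number gives the optimal exponent up to a constant factor under ETH. On binary trees, we have also found the exact number of leaves at which each class $\mathcal S_\sigma$ with $\sigma\ge2$ stops distinguishing all inputs.

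Three questions are not settled here: the classification for a fixed alphabet and unbounded degree, the optimal exponent for unbounded degree, and whether Theorem 4 extends beyond binary trees.
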